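# Exact Almost Sure Rates and Concentration of Stochastic Approximation and Reinforcement Learning without Geometric Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contractive stochastic approximation driven by a positive Harris chain, with a Lipschitz constant that may be an unbounded function of the noise. Under one moment condition, which is automatic for harmonic learning rates, we give a necessary and sufficient series test for almost sure rates down to the Gaussian rate. We also prove a maximal concentration bound that covers polynomial, stretched-exponential and geometric return times, and we complement it with lower bounds. The proofs follow the iterates between regeneration times and control the total length of the intervals on which averaging fails. As an application, $Q$-learning with a sufficiently large harmonic learning rate attains the iterated logarithm rate under every positive recurrent behavior process that visits all state-action pairs, however slowly it mixes.

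## 1. Introduction

Many algorithms in reinforcement learning (RL), including $Q$-learning and temporal difference (TD) learning, are instances of the recursion
$$w_{t+1}=w_t+\alpha_t\big(H(w_t,Y_{t+1})-w_t\big),\tag{SA}$$
where $w_0\in\mathbb R^d$ is deterministic and $\{Y_t\}$ is a Markov chain. Suppose the stationary average of $H$ is a contraction with fixed point $w_*$, and write $e_t=w_t-w_*$. Two basic questions are how fast $e_t$ decays along almost every path, and which envelope contains the whole path with probability $1-\delta$.

Qian et al. (2026) gave bounds of both kinds for arbitrary norms. Liu et al. (2026) and Agrawal et al. (2026) then improved the rates (Table 1). All three works control both the memory of the chain and the growth of $H(\cdot,y)$ uniformly over the state space. In general this excludes queues, heavy-tailed return times and unbounded features. Qian et al. pose the removal of each restriction as an open problem.

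| | Noise | Range of $\nu$ | $\lVert e_t\rVert^2=o(t^{-\zeta})$ a.s., for $\nu<1$ |
|---|---|---|---|
| Qian et al. (2026) | uniformly geometric | $(2/3,1]$ | $\zeta<3\nu/2-1$ |
| Liu et al. (2026) | bounded Poisson solution | $(1/2,1]$ | $\zeta<2\nu-1$ |
| Agrawal et al. (2026) | finite-state | $(0,1]$ | $\zeta<\nu$ |
| Theorem 1 | positive Harris, one cycle moment | $(0,1]$ | exact criterion for each $\zeta<\nu$ |

*Table 1. Almost sure rates with $\alpha_t\asymp t^{-\nu}$. Under the assumptions of Qian et al., our criterion is met for every $\zeta<\nu$.*

**Contributions.** We remove both restrictions.

1. We show that the almost sure rate of a given instance is decided by the tail of one random variable, the largest noise sum within a regeneration cycle (Theorem 1).
2. We prove a maximal concentration bound for subgeometric chains, valid from time zero with learning rates that do not depend on $\delta$ (Theorem 3). It also improves the bounds of Qian et al. and Agrawal et al. for geometrically mixing contractive problems.
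3. We show that the cost of slow mixing in this bound is unavoidable in general (Proposition 5). The almost sure rate of $Q$-learning nevertheless escapes it (Theorem 6).

**Technical Innovation.** Earlier proofs bound an expected Lyapunov function or its exponential. In our setting every moment of the error can diverge while the paths converge at the Gaussian rate. We therefore keep the skeleton viewpoint of Qian et al. but argue path by path, with anchors at regeneration times. An interval on which the noise averages out contracts the error. Any other interval may amplify it exponentially, and we bound the accumulated amplification over all stretches of intervals at once.

**Notations.** The positive constants $C,c$ may change from line to line. They depend on the instance, but not on time, the sample path or $\delta$. We write $\asymp$ for two-sided bounds with such constants, and set
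$$s_t=\sum_{u<t}\alpha_u,\qquad \varphi_t=\sqrt{\alpha_t\ln(3+s_t)}.$$

## 2. Main Results

**Assumption 2.1.** $\{Y_t\}_{t\ge1}$ is a positive Harris chain on a standard Borel space, with stationary distribution $d_{\mathcal Y}$ and any initial distribution.

For a chain with a stationary distribution, this is equivalent to the law of large numbers holding for every integrable function and every initial state (Meyn and Tweedie, 2009, Theorem 17.1.7). Periodic chains are allowed.

The splitting construction (Athreya and Ney, 1978; Nummelin, 1978; Asmussen, 2003, Section VII.3) gives random times $0=\sigma_0<\sigma_1<\cdots$ on an enlarged probability space. The cycles $\mathcal C_k=(Y_{\sigma_k+1},\dots,Y_{\sigma_{k+1}})$, of lengths $\tau_k$, have two properties.

- **(R1)** The sequence $(\mathcal C_k)_{k\ge1}$ is stationary, and for each $k$ the families $(\mathcal C_j)_{j<k}$ and $(\mathcal C_j)_{j>k}$ are independent.
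- **(R2)** $\mathbb E\tau_1<\infty$, and $\mathbb E\sum_{y\in\mathcal C_1}f(y)=\mathbb E\tau_1\cdot\mathbb E_{d_{\mathcal Y}}f$ for every integrable $f$.

We fix any such decomposition. On a countable space, successive visits to one recurrent state give one.

**Assumption 2.2.** The map $h(w)=\mathbb E_{y\sim d_{\mathcal Y}}H(w,y)$ is a contraction of modulus $\kappa\in[0,1)$ in some norm $\|\cdot\|$.

**Assumption 2.3.** $H$ is measurable and $\|H(w,y)-H(w',y)\|\le L(y)\|w-w'\|$, where $L$ and $\|H(0,\cdot)\|$ are $d_{\mathcal Y}$-integrable.

We speak of the *uniform case* when $H(0,\cdot)$ is bounded and $L$ is a constant $L_h$, taken larger than $1$.

**Assumption LR1.** $\alpha_t=C_\alpha(t+3)^{-\nu}$ with $C_\alpha>0$ and $\nu\in(0,1]$.

**Assumption LR2.** $\alpha_t=C_\alpha/((t+3)\ln^\omega(t+3))$ with $C_\alpha>0$ and $\omega\in(0,1)$. In this case we set $\nu=1$.

Let $\xi(y)=H(w_*,y)-w_*$. For a cycle $\mathcal C=(y_1,\dots,y_n)$, define
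$$\Lambda(\mathcal C)=\sum_{i\le n}(1+L(y_i)),\qquad X(\mathcal C)=\sum_{i\le n}\xi(y_i),\qquad \Xi(\mathcal C)=\max_{j\le n}\Big\|\sum_{i\le j}\xi(y_i)\Big\|,$$
and $Z=\Lambda+\Xi$. A subscript $k$ means evaluation at $\mathcal C_k$, and we omit the subscript $1$. By (R2), $\mathbb EZ<\infty$ and $\mathbb EX=0$.

Call a positive sequence $(b_t)_{t\ge1}$ *admissible* if it is nondecreasing, $b_t/t$ is nonincreasing, and it is regularly varying with index $\theta\in[\nu/2,\nu]$.

**Theorem 1 (Almost Sure Convergence Rates).** *Let Assumptions 2.1–2.3 and LR1 hold, let $\mathbb E\Lambda^{1/\nu}<\infty$, and let $(b_t)$ be admissible.*

*(i) If $\sum_t\Pr(\Xi>b_t)=\infty$, then $\limsup_t\|e_t\|/(\alpha_tb_t)=\infty$ a.s.*

*(ii) Suppose $\sum_t\Pr(\Xi>b_t)<\infty$. If $\nu=1$, suppose also that $(1-\kappa)C_\alpha>1-\theta$ and, when $\theta=1/2$, that $\mathbb E\|X\|^2<\infty$. Then*
$$\|e_t\|\le C\varphi_t+o(\alpha_tb_t)\quad\text{a.s.}$$

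*(iii) If $\mathbb E\|X\|^2<\infty$ and $\Sigma=\lim_n n^{-1}\operatorname{Cov}(X_1+\dots+X_n)$ is nonzero, then $\limsup_t\|e_t\|/\varphi_t\ge c$ a.s.*

Section 5.3 contains the proof. For $\nu=1$ the condition on $\Lambda$ always holds. We call $\varphi_t$ the Gaussian rate, and part (iii) shows that it cannot be improved for nondegenerate noise.

Taking $b_t=t^{\nu-\zeta/2}$, $\sqrt{t^\nu\ln(t+3)}$ and $\sqrt{t\ln\ln(t+15)}$ turns the series into moments.

**Corollary 2.** *In the setting of Theorem 1, assume $2(1-\kappa)C_\alpha>1$ if $\nu=1$. Each rate below holds with probability one if the corresponding moment is finite, and with probability zero otherwise.*

| Regime | Rate of $\lVert e_t\rVert^2$ | Moment |
|---|---|---|
| $0<\zeta<\nu$ | $o(t^{-\zeta})$ | $\mathbb E\,\Xi^{2/(2\nu-\zeta)}$ |
| $\nu<1$ | $O(t^{-\nu}\ln t)$ | $\mathbb E[(\Xi^2/\ln(3+\Xi))^{1/\nu}]$ |
| $\nu=1$, $\mathbb E\lVert X\rVert^2<\infty$ | $O(t^{-1}\ln\ln t)$ | $\mathbb E[\Xi^2/\ln\ln(16+\Xi)]$ |

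For concentration we quantify the tail of a cycle.

**Assumption 2.4.** $\mathbb E\psi(Z_0)+\mathbb E\psi(Z_1)<\infty$, where $\psi=e^g$, the function $g$ is concave and $C^1$ on $[0,\infty)$, $g(0)=0$, and $xg'(x)\to p\in(1/\nu,\infty]$. If $p=2$, we also require $\mathbb EZ^2<\infty$.

For $\delta\in(0,1)$, put
$$J_t=\psi^{-1}\Big(\frac{t+3}{\delta}\Big),\qquad \ell_t=\ln\frac{3+s_t}{\delta},\qquad R_t=\sqrt{\frac{\ell_t}{(t+3)^\nu}}+\frac{J_t}{(t+3)^\nu}.$$
A moment of order $p$ gives $J_t\asymp((t+3)/\delta)^{1/p}$. A moment $\mathbb E\exp(cZ_k^\beta)$ with $\beta\in(0,1]$ gives $J_t\asymp\ln^{1/\beta}((t+3)/\delta)$.

**Theorem 3 (Concentration).** *Let Assumptions 2.1–2.4 and either LR1 or LR2 hold, and fix $\lambda\in(0,1-\kappa)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge0$,*
$$\|e_t\|\le C\max_{0\le u\le t}R_u\exp\big(C\alpha_uJ_u-\lambda(s_t-s_u)\big).\tag{1}$$
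*In the uniform case, on the same event, with $N=\min\{t\ge1:J_t\le t\}$,*
$$\|e_t\|\le C\sqrt{\alpha_t\ell_t}+\exp\big(C\alpha_t\min\{J_t,t\}\big)-1\qquad\text{if }\nu<1,\tag{2}$$
$$\|e_t\|\le CR_t+C\exp\big((L_h-1)s_N-\lambda(s_t-s_N)\big)\qquad\text{if }\nu=1.\tag{3}$$
*The term $CR_t$ in (3) can be deleted for $t<N$, and under LR2 for all $t$.*

We prove this in Section 5.4. It has the following consequence for moments (Appendix A.6).

**Corollary 4 (Moment Rates).** *Let Assumptions 2.1–2.3 and LR1 hold in the uniform case, with $\nu<1$. If $\mathbb E\exp(c\tau_k^\beta)<\infty$ for $k=0,1$ and some $\beta\in(1-\nu,1]$, then*
$$\Pr\Big(\sup_t\|e_t\|/\varphi_t>\exp\big(C\ln^{(1-\nu)/\beta}(3/\delta)\big)\Big)\le\delta.$$
*In particular, $\sup_t\|e_t\|/\varphi_t$ has finite moments of all orders.*

**The geometric case.** Qian et al. assume uniform ergodicity and the uniform case. The whole state space is then small (Meyn and Tweedie, 2009, Theorem 16.0.2), so the cycle lengths can be taken to have geometric tails. All moments in Corollary 2 are finite, Assumption 2.4 holds with $g(x)=cx$, and $N\asymp\ln(3/\delta)$. We obtain the following.

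- Under LR2, $\|e_t\|^2\le C\exp\big(C(\ln\ln(16/\delta))^{1-\omega}-2\lambda s_t\big)$. The confidence factor grows more slowly than every power of $\ln(1/\delta)$, whereas Qian et al. pay a fixed power.
- Under LR1 with $\nu=1$,
$$\|e_t\|^2\le C\,\frac{\ln\ln(t+16)+\ln(1/\delta)}{t+1}+C\,\frac{\ln^{2(L_h-1+\lambda)C_\alpha}(3/\delta)}{(t+1)^{2\lambda C_\alpha}}.$$
When $2\lambda C_\alpha>1$, the heavy tail affects only a higher-order term. The $\ln t$ in Agrawal et al. (2026, Theorem 2.1) also becomes $\ln\ln t$.
- Under LR1 with $\nu<1$, the confidence factor is $\exp(C\ln^{1-\nu}(3/\delta))$. For expansive samples, Theorem 2.2 of Agrawal et al. has an exponent larger than $(1-\nu)/\nu$ in place of $1-\nu$.

**Proposition 5 (Lower Bounds).** *Let $\{Y_t\}$ be any irreducible positive recurrent chain on a countable set, started at $Y_0=o$, and let $\tau$ be the return time to $o$. Under LR1 there are a scalar instance in the uniform case, with $h\equiv0$, and a constant $K$ such that:*

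*(i) for all integers $1\le x\le n$,*
$$\Pr\Big(\max_{n\le t\le Kn}|e_t|\ge e^{c\alpha_nx}-1\Big)\ge\tfrac14\min\{1,n\Pr(\tau>x)\};$$

*(ii) $\mathbb E|e_t|^r\ge\Pr(\tau>t)(e^{cs_t}-1)^r$ for all $t$ and all $r>0$.*

Appendix A.7 gives the construction.

**Sharpness.** If $\Pr(\tau>x)=\exp(-\Theta(x^\beta))$, part (i) with $x\asymp\min\{J_n,n\}$ attains the second term of (2), up to the constant in the exponent. If $\Pr(\tau>x)\asymp x^{-p}$, it attains that term with $J_n=(n/\delta)^{1/p}$. Theorem 3 applies to this chain with every smaller index above $1/\nu$, so the exponent $1/p$ is sharp.

By part (ii), all moments of the error can diverge when $\beta<1-\nu$. The threshold in Corollary 4 is therefore sharp as well. For these chains, Theorem 1 still gives $|e_t|=O(\varphi_t)$ a.s.

## 3. Reinforcement Learning Applications

Consider a finite Markov decision process with reward $r$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. We allow the behavior agent a countable internal state, updated by a fixed kernel. Let $\tilde S_t$ consist of the state $S_t$ and this internal state. The action $A_t$ is drawn from a fixed distribution given $\tilde S_t$, and then $S_{t+1}\sim P(\cdot\mid S_t,A_t)$.

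**$Q$-learning.** At time $t$ only the visited coordinate changes:
$$q_{t+1}(S_t,A_t)=(1-\alpha_t)q_t(S_t,A_t)+\alpha_t\big(r(S_t,A_t)+\gamma\max_aq_t(S_{t+1},a)\big).$$
Let $q_*$ be the optimal action value function and $v_*(s)=\max_aq_*(s,a)$.

**Theorem 6.** *Let $\{\tilde S_t\}$ be irreducible and positive recurrent, with smallest stationary state-action probability $d_{\min}>0$. Let LR1 hold. If $\nu=1$, assume $2(1-\gamma)d_{\min}C_\alpha>1$. If $\nu<1$, assume that the return time $\tau$ of $\{\tilde S_t\}$ to some state satisfies $\mathbb E\tau^{1/\nu}<\infty$. Then*
$$\limsup_t\|q_t-q_*\|_\infty/\varphi_t\le C\quad\text{a.s.}$$
*The limit superior is at least $c$ a.s. if $v_*$ has positive variance under some $P(\cdot\mid s,a)$.*

*Proof.* Take $Y_{t+1}=(\tilde S_t,A_t,\tilde S_{t+1})$ and cut it into independent cycles at the visits to one state. Let $H(q,y)$ replace the visited coordinate of $q$ by its target. This map is $1$-Lipschitz in $\|\cdot\|_\infty$, so $\Lambda=2\tau$.

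Its average is $(I-D)q+D\mathcal T_*q$, where $\mathcal T_*$ is the Bellman optimality operator and $D$ is the diagonal matrix of stationary state-action probabilities. Hence we may take $1-\kappa=(1-\gamma)d_{\min}$.

The only nonzero coordinate of $\xi(Y_{t+1})$ is $\gamma(v_*(S_{t+1})-\mathbb E[v_*(S_{t+1})\mid S_t,A_t])$. Thus $\xi(Y_{t+1})$ is a bounded martingale difference. The Burkholder–Davis–Gundy inequality gives $\mathbb E\Xi^{2/\nu}\le C\,\mathbb E\tau^{1/\nu}<\infty$, and orthogonality gives $\Sigma=\mathbb E\tau\cdot\mathbb E_{d_{\mathcal Y}}[\xi\xi^\top]$. Apply Theorem 1(ii) and (iii) with $b_t=t^{\nu/2}$. ∎

In the worst case, the Gaussian rate needs return-time moments of all orders below $2/\nu$, because the instance of Proposition 5 has $\Xi\ge\tau-1$. $Q$-learning needs only order $1/\nu$. Slowly mixing behavior arises, for example, when an agent holds random actions for heavy-tailed durations, an exploration device used by Dabney et al. (2021).

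**RL with linear function approximation.** A linear recursion with increment $A(y)w+b(y)$ and Hurwitz mean matrix can be rescaled to satisfy Assumption 2.2 (Chen et al., 2025, Section 6.1). Assumption 2.3 then asks only that $A$ and $b$ be integrable. Subject to their cycle moment conditions, our theorems therefore cover linear TD with unbounded features and rewards.

## 4. Related Works

**Almost Sure Convergence Rates.** The closest results are those in Table 1. For linear recursions, Chong et al. (1999), Tadić (2004) and Kouritzin and Sadeghi (2015) transfer rates from the noise to the iterates. The first of these gives necessary and sufficient pathwise conditions, and the last allows heavy tails and long memory. The moment conditions in Corollary 2 have the form found by Chow (1973) and Lai (1974) for delayed sums of independent variables.

**High Probability Concentration Bounds.** Chen et al. (2025) prove maximal bounds for conditionally unbiased multiplicative noise. They obtain lower bounds from long runs of expansive samples, and Proposition 5 adapts that idea to excursions. Agrawal et al. (2026) also allow non-contractive stable mean fields and an additional martingale noise, which we do not treat. Chandak (2026) obtains sub-Gaussian maximal bounds for martingale noise by letting the learning rate depend on $\delta$. Sridhar and Johansen (2025) study TD(0) under polynomial mixing. Truncating regeneration cycles is a known route to tail bounds for additive functionals (Adamczak, 2008).

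**Stochastic Approximation.** Freezing the iterate on short intervals is classical (Bertsekas and Tsitsiklis, 1996), and Marbach and Tsitsiklis (2001) analyze iterates at regeneration times. Liu et al. (2025) prove stability and convergence, without rates, under a law of large numbers and a noise-dependent Lipschitz constant.

## 5. Proofs of Theorem 1 and Theorem 3

Both theorems follow from one pathwise inequality, combined with different bounds on the noise.

### 5.1 Skeleton Iterates

Fix $\lambda\in(0,1-\kappa)$, let $\bar\Lambda=\mathbb E\Lambda\ge1$, and choose $\eta>0$ such that
$$4\bar\Lambda\eta\le1,\qquad \eta(12+96\bar\Lambda^2C_\alpha)\le1-\kappa-\lambda.\tag{4}$$
Define
$$k_1=1,\qquad n_m=\lceil\eta k_m^\nu\rceil,\qquad k_{m+1}=k_m+n_m,\qquad t_m=\sigma_{k_m}.$$
Block $m$ consists of the cycles indexed by $I_m=\{k_m,\dots,k_{m+1}-1\}$. Note that $m\le k_m\le t_m$ and $k_{m+1}\le2k_m$. By (R1), $e_{t_m}$ is independent of $(\mathcal C_k)_{k>k_m}$.

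Let $G(e,y)=H(w_*+e,y)-H(w_*,y)-e$, and let $\bar G(e)=h(w_*+e)-w_*-e$ be its average. Then
$$e_{t+1}=e_t+\alpha_t\big(G(e_t,Y_{t+1})+\xi(Y_{t+1})\big).\tag{5}$$
The map $G(\cdot,y)$ is $(1+L(y))$-Lipschitz and vanishes at $0$. Put $f_e(y)=(G(e,y)-\bar G(e))/\|e\|$, with $f_0=0$. This function is centered, and $\|f_e(y)\|\le3(1+L(y))$.

With maxima over $t_m\le u\le t_{m+1}$, define
$$U_m=\max_u\Big\|\sum_{t=t_m}^{u-1}\xi(Y_{t+1})\Big\|,\qquad V_m=\max_u\Big\|\sum_{t=t_m}^{u-1}f_{e_{t_m}}(Y_{t+1})\Big\|,\qquad W_m=\sum_{k\in I_m}\Lambda_k.$$
Block $m$ is *good* if $\eta k_m^\nu\ge1$, $W_m\le2\bar\Lambda n_m$ and $V_m\le\eta n_m$. Otherwise it is *bad*. Set
$$Q_m=W_m\mathbf 1\{\text{block }m\text{ is bad}\},\qquad \Delta_m=4Q_m-\eta n_m.$$

**Lemma 7.** *Let $\hat e_m=\max\{\|e_{t_m}\|,U_m/(\eta n_m)\}$. For $t_m\le t\le t_{m+1}$,*
$$\|e_t\|\le2\hat e_m\exp\big(\alpha_{t_m}\Delta_m-\lambda(s_t-s_{t_m})\big),$$
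*and at $t=t_{m+1}$ this holds without the factor $2$. If the block is good, then also*
$$\alpha_{t_m}U_m\le24\max_{t_m\le t\le t_{m+1}}\|e_t\|.\tag{6}$$

See Appendix A.2 for the proof. By induction, for $i_0\le m$ and $t_m\le t\le t_{m+1}$,
$$\|e_t\|\le2\max_{i_0\le i\le m}\Big(\frac{U_i}{\eta n_i}+\mathbf 1_{\{i=i_0\}}\|e_{t_{i_0}}\|\Big)\exp\Big(\sum_{j=i}^m\alpha_{t_j}\Delta_j-\lambda(s_t-s_{t_i})\Big).\tag{7}$$

### 5.2 Noise Bounds

A *dominated pair* $(\Phi,\Gamma)$ consists of a measurable vector-valued function $\Phi(e,\mathcal C)$ and an envelope $\Gamma(\mathcal C)$, such that $\mathbb E\Phi(e,\mathcal C_1)=0$ and $\|\Phi(e,\mathcal C)\|\le\Gamma(\mathcal C)$ for all $e$. For such a pair, set
$$M_m=\max_{k\in I_m}\Big(\Gamma_k+\Big\|\sum_{j=k_m+1}^k\Phi(e_{t_m},\mathcal C_j)\Big\|\Big).$$
The sum omits the first cycle of the block, which may depend on $e_{t_m}$.

Every partial sum in a block splits into the first cycle, some complete cycles and one incomplete cycle. Therefore:

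- For the *additive pair* $(X,\Xi)$, and also for $(X,Z)$, we have $U_m\le3M_m$.
- For the *multiplicative pair* $\Phi(e,\mathcal C)=\big(\sum_{y\in\mathcal C}f_e(y),\ \Lambda(\mathcal C)-\bar\Lambda\big)$ and $\Gamma=(4+\bar\Lambda)\Lambda$, with the sum norm, we have $V_m+|W_m-\bar\Lambda n_m|\le5M_m$.

**Lemma 8.** *Let LR1 hold, let $(\Phi,\Gamma)$ be a dominated pair, and let $(b_k)$ be admissible with $\sum_k\Pr(\Gamma>b_k)<\infty$. If $\theta>\nu/2$, then $M_m=o(b_{k_m})$ a.s. If $\theta=\nu/2$ and $\sup_e\mathbb E\|\Phi(e,\mathcal C_1)\|^2<\infty$, which is automatic for $\nu<1$, then*
$$M_m\le C\sqrt{n_m\ln m}+o(b_{k_m})\quad\text{a.s.}$$

**Lemma 9.** *Under the conditions of Theorem 1(iii), almost surely $U_m\ge c\sqrt{n_m\ln m}$ for infinitely many $m$.*

**Lemma 10.** *Under the conditions of Theorem 3, with probability at least $1-\delta$ we have $Z_0\le CJ_0$ and, for all $1\le i\le m$,*
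$$U_m\le Cn_mR_{k_m},\qquad \sum_{j=i}^m\alpha_{t_j}\Delta_j\le C\alpha_{k_i}J_{k_i},\qquad t_m\le C(k_m+J_{k_m}).$$

Appendices A.3–A.5 prove these lemmas. We also use the elementary estimates (A1)–(A5) of Appendix A.1.

### 5.3 Almost Sure Convergence Rates (Proof of Theorem 1)

Apply Lemma 8 to the multiplicative pair with the sequence $k^\nu$. Since $\mathbb E\Lambda^{1/\nu}<\infty$, we get $V_m+|W_m-\bar\Lambda n_m|=o(n_m)$ a.s. All late blocks are therefore good.

As $t_{m+1}-t_m\le W_m$, eventually $k_m\le t_m\le3\bar\Lambda k_m$. For large $m$, $k\in I_m$ and $t\in[t_m,t_{m+1}]$, estimates (A2) and (A3) then give
$$\alpha_t\asymp\alpha_{t_m}\asymp1/n_m,\qquad b_t\asymp b_k,\qquad \varphi_t\asymp\sqrt{(\ln m)/n_m}.\tag{8}$$

*Part (i).* For every $K>0$, the series $\sum_k\Pr(\Xi>Kb_k)$ diverges (Appendix A.1). Its terms are monotone, so it also diverges along even $k$. The even cycles are independent, and Borel–Cantelli gives $\limsup_k\Xi_k/b_k=\infty$ a.s. Since $\Xi_k\le2U_m$ for $k\in I_m$, the claim follows from (6) and (8).

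*Part (ii).* If $\nu=1$, choose $\lambda$ with $\lambda C_\alpha>1-\theta$. Fix $\varepsilon>0$. By Lemma 8 and (8), there is a random $i_0$ such that every block $i\ge i_0$ is good and
$$U_i/(\eta n_i)\le C\varphi_{t_i}\mathbf 1_{\{\theta=\nu/2\}}+\varepsilon\alpha_{t_i}b_{t_i}.$$
Good blocks have $\Delta_j<0$. Hence (7) and (A4) yield
$$\|e_t\|\le O(e^{-\lambda s_t})+C\varphi_t+C\varepsilon\alpha_tb_t,$$
with $C$ independent of $\varepsilon$. The first term has a random constant and is $o(\alpha_tb_t)$. Let $\varepsilon\downarrow0$.

*Part (iii).* Combine Lemma 9, (6) and (8). ∎

### 5.4 Concentration (Proof of Theorem 3)

We work on the event of Lemma 10.

*Proof of (1).* Choose an integer $K$ with $t_i\le K(k_i+J_{k_i})$ for all $i$, and put $u_i=\min\{t_i,Kk_i\}$. Then $k_i\le u_i\le Kk_i$ and $s_{t_i}-s_{u_i}\le K\alpha_{u_i}J_{k_i}$. By Lemma 10 and (A2),
$$\frac{U_i}{\eta n_i}\exp\Big(\sum_{j=i}^m\alpha_{t_j}\Delta_j-\lambda(s_t-s_{t_i})\Big)\le CR_{u_i}\exp\big(C\alpha_{u_i}J_{u_i}-\lambda(s_t-s_{u_i})\big).\tag{9}$$

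For $t\le t_1$, (A1) and Gronwall's inequality give
$$\|e_t\|\le(\|e_0\|+\alpha_0\Xi_0)e^{\alpha_0\Lambda_0}\le Ce^{CJ_0},\qquad s_t\le CJ_0.$$
Since $R_0\ge c$, the term $u=0$ of (1) covers both these times and the initial term of (7) with $i_0=1$. The remaining terms are covered by (9).

*The uniform case.* Once $\alpha_t\le1$, we have $\|e_{t+1}\|\le(1+(L_h-1)\alpha_t)\|e_t\|+C\alpha_t$. The finitely many earlier steps only affect constants, so on every path
$$\|e_t\|\le Ce^{(L_h-1)s_t}.\tag{10}$$
The minimality of $N$ and (A2) give $cN\le J_t\le Ct$ for $t\ge N$.

Let $i_0$ be the first index with $k_{i_0}\ge N$. Then $k_{i_0}\le2N$, $t_{i_0}\le CN$ and $s_{t_{i_0}}\le s_N+CN\alpha_N$. Use (10) up to time $t_{i_0}$, and (7) and (9) afterwards. For every $t$,
$$\|e_t\|\le Ce^{(L_h-1+\lambda)s_N+CN\alpha_N-\lambda s_t}+C\max_{N\le u\le t}R_ue^{C\alpha_uJ_u-\lambda(s_t-s_u)},\tag{11}$$
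where an empty maximum is zero.

*Proof of (3).* For $t<N$, use (10). For $t\ge N$, increasing $\lambda$ only strengthens (1) and (3), so we may assume $\lambda C_\alpha\notin\{1/2,1-1/p\}$.

The quantities $N\alpha_N$, $R_N$ and $\alpha_uJ_u$ for $u\ge N$ are all at most $C$. The two summands of $R_u$ have indices $-1/2$ and $-(1-1/p)$. By (A4) and (A5), the contribution of each to the maximum in (11) is at most a constant times its value at $u=t$ or at $u=N$. Under LR2 it is always the value at $u=N$. This gives (3) and the last sentence of the theorem.

*Proof of (2).* Let $K'$ be a large constant and consider $t>K'N$. The first term of (11), and the terms with $u\le t/K'$, are at most
$$C\exp\big(C(t/K')^{1-\nu}-\lambda s_t\big)\le Ce^{-\lambda s_t/2}\le C\sqrt{\alpha_t}.$$
The other terms are at most $CR_te^{Cz}$, where $z=\alpha_tJ_t\le C\alpha_t\min\{J_t,t\}$. We have $R_t\le C(\sqrt{\alpha_t\ell_t}+z)$, and $\alpha_t\ell_t\le Cz$ by (A3). Treating $z\le1$ and $z>1$ separately bounds these terms by $C\sqrt{\alpha_t\ell_t}+e^{Cz}-1$.

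For $1\le t\le K'N$ we have $\min\{J_t,t\}\ge ct$. Hence $\alpha_t\min\{J_t,t\}\ge c(1+s_t)$, and (10) implies (2). The case $t=0$ is immediate. ∎

## 6. Conclusion

Almost sure rates and maximal concentration for contractive stochastic approximation require neither geometric mixing nor a uniform Lipschitz constant. Both are governed by the tails of a regeneration cycle.

We have not tracked how the constants depend on $d$ and $1-\kappa$. The upper bound in Theorem 1 leaves open the boundary case $\nu=1$, $\theta=1/2$ with infinite variance. Our method also does not reach non-Harris chains that satisfy a law of large numbers only for particular functions, such as the eligibility trace chains of Liu et al. (2025).

## Appendix A. Deferred Proofs

### A.1 Auxiliary Lemmas

Since $\alpha_t$ is nonincreasing, summation by parts gives, for any vectors $z_t$,
$$\Big\|\sum_{t=a}^u\alpha_tz_t\Big\|\le\alpha_a\max_{v\le u}\Big\|\sum_{t=a}^vz_t\Big\|,\qquad \Big\|\sum_{t=a}^uz_t\Big\|\le\frac2{\alpha_u}\max_{v\le u}\Big\|\sum_{t=a}^v\alpha_tz_t\Big\|.\tag{A1}$$

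A positive regularly varying sequence $r_t$ of index $\rho$ satisfies Potter's bounds: for each $\varepsilon>0$,
$$c(t/u)^{\rho-\varepsilon}\le r_t/r_u\le C(t/u)^{\rho+\varepsilon},\qquad 1\le u\le t.\tag{A2}$$
These hold for $J_t$ and $\ell_t$, with indices $1/p$ and $0$, uniformly in $\delta$. Indeed, the derivative of $\ln g^{-1}$ is continuous on $[\ln3,\infty)$ and tends to $1/p$, while $1\le\ell_t/\ell_u\le\ln(3+s_t)/\ln(3+s_u)$. Likewise $J_0\asymp J_1$, and dividing $\delta$ by a constant changes $J_t$ and $\ell_t$ by bounded factors.

We also have
$$c\le\ell_t\le Cg(J_t)\le CJ_t,\qquad \ln(m+1)\asymp\ln(3+s_{k_m}).\tag{A3}$$
The first chain uses $g(x)\le g'(0)x$. The second relation uses $k_m\asymp m^{1/(1-\nu)}$ for $\nu<1$, and $\ln(k_m+1)\asymp m$ for $\nu=1$.

Let $r_t$ satisfy (A2) with index $-\rho$, and let $a_\infty=\lim_tt\alpha_t\in[0,\infty]$. Comparing $s_t-s_u$ with $\ln(t/u)$ gives, for $1\le u\le t$,
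$$r_ue^{\lambda s_u}\le Cr_te^{\lambda s_t}\quad\text{if }\lambda a_\infty>\rho,\tag{A4}$$
$$r_te^{\lambda s_t}\le Cr_ue^{\lambda s_u}\quad\text{if }\lambda a_\infty<\rho.\tag{A5}$$

For admissible $(b_k)$, convergence of $\sum_k\Pr(\Gamma>Kb_k)$ does not depend on $K>0$. To see this, take an integer $j$ with $b_{jk}\ge2b_k$ for large $k$. Monotonicity then gives $\sum_k\Pr(\Gamma>Kb_k)\le C+j\sum_k\Pr(\Gamma>2Kb_k)$.

**Lemma 11.** *Let $(\Phi,\Gamma)$ be a dominated pair, $q\ge2$ and $b,x>0$. Put $v(b)=\sup_e\mathbb E[\|\Phi(e,\mathcal C_1)\|^2;\Gamma\le b]$. Outside an event of probability at most $Cn_m\mathbb E\min\{1,(\Gamma/b)^q\}+Ce^{-x}$,*
$$M_m\le C\Big(b+n_m\mathbb E[\Gamma;\Gamma>b]+\sqrt{n_mv(b)x}\Big).$$
*Here $C$ does not depend on $b$ or $x$. If $q=2$, both terms containing $x$ can be deleted.*

*Proof.* We use the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8), made maximal by Etemadi's inequality. For independent centered real variables $D_i$ and $q\ge2$, it states that
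$$\Pr\Big(\max_{j\le n}\Big|\sum_{i\le j}D_i\Big|>z\Big)\le C_qz^{-q}\sum_i\mathbb E|D_i|^q+C_q\exp\Big(-\frac{c_qz^2}{\sum_i\mathbb ED_i^2}\Big).$$
For $q=2$, Kolmogorov's inequality gives this without the exponential term.

Outside an event of probability at most $n_m\Pr(\Gamma>b)$, all envelopes in the block are at most $b$. We may then replace the summands of $M_m$ by $\Phi(e_{t_m},\mathcal C_j)\mathbf 1\{\Gamma_j\le b\}$.

Given $e_{t_m}$, these summands are i.i.d. within each parity class of $j>k_m$. Their means have norm at most $\mathbb E[\Gamma;\Gamma>b]$. Their second moments are at most $v(b)$, and their $q$th moments are at most $b^q\mathbb E\min\{1,(\Gamma/b)^q\}$. Center them and apply the inequality to each coordinate and parity, with $z=b+C\sqrt{n_mv(b)x}$, or with $z=b$ if $q=2$. ∎

Under Assumption 2.4, set $\varrho=2$ if $p>2$, and otherwise fix $\varrho\in(1,p)$. The next lemma is a martingale form of the classical truncation argument (Nagaev, 1979).

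**Lemma 12.** *Let $D_1,\dots,D_n$ be real martingale differences with $\mathbb E[\psi(|D_i|/K)\mid\mathcal F_{i-1}]\le K$. For all $b,x>0$, with probability at least $1-e^{-x}$,*
$$\max_{j\le n}\sum_{i\le j}\min\{D_i,Kb\}\le C_K\big(n^{1/\varrho}x^{1-1/\varrho}+xb/g(b)\big).$$

*Proof.* Replace $D_i$ by $D_i/K$ and put $D_i'=\min\{D_i,b\}$. Since $p>\varrho$, there is $c_0>0$ with $z^\varrho\psi(z)^{c_0}\le C\psi(z)$ for all $z\ge0$.

If $0<\vartheta\le c_0g(b)/b$, concavity gives $\vartheta(D_i')_+\le c_0g(|D_i|)$. We have $\mathbb E[D_i'\mid\mathcal F_{i-1}]\le0$ and $e^z\le1+z+|z|^\varrho e^{z_+}$ for real $z$. Consequently
$$\mathbb E[e^{\vartheta D_i'}\mid\mathcal F_{i-1}]\le e^{C_K\vartheta^\varrho}.$$
By Ville's inequality, with probability at least $1-e^{-x}$ all partial sums of the $D_i'$ are at most $C_Kn\vartheta^{\varrho-1}+x/\vartheta$. Take $\vartheta=\min\{(x/n)^{1/\varrho},c_0g(b)/b\}$. ∎

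### A.2 Proof of Lemma 7

Drop the index $m$, and write $a=t_m$, $a'=t_{m+1}$, $\bar\alpha=s_{a'}-s_a$ and $A=\alpha_aW$. Then $n\le a'-a\le W$. Both $\bar\alpha$ and $\sum_{t=a}^{a'-1}\alpha_t(1+L(Y_{t+1}))$ are at most $A$, and $\alpha_aU\le\eta\alpha_an\hat e\le A\hat e$.

*Bad blocks.* By (5), (A1) and Gronwall's inequality,
$$\|e_t\|\le(\|e_a\|+\alpha_aU)e^A\le\hat e\,e^{2A}.$$
This suffices, because $\alpha_a\Delta-\lambda(s_t-s_a)\ge4A-A-A=2A$.

*Good blocks.* Here $n\le2\eta k_m^\nu$, so $W\le4\bar\Lambda\eta k_m^\nu\le a$. Thus $a'\le2a$ and $\alpha_a\le4\alpha_{a'}$. It follows that
$$\alpha_an\le4\bar\alpha,\qquad A\le8\bar\Lambda\bar\alpha,\qquad A\le4\bar\Lambda C_\alpha\eta\le1/24.$$
Gronwall's inequality, applied to $e_t-e_a$, gives
$$\|e_t-e_a\|\le(A\|e_a\|+\alpha_aU)e^A\le3A\hat e.$$
The exponent in the lemma is at least $-2A$ and $(1+3A)e^{2A}\le2$. This proves the bound within the block.

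At the endpoint, with sums over $a\le t<a'$,
$$e_{a'}=e_a+\bar\alpha\bar G(e_a)+\|e_a\|\sum\alpha_tf_{e_a}(Y_{t+1})+\sum\alpha_t\xi(Y_{t+1})+\sum\alpha_t\big(G(e_t,Y_{t+1})-G(e_a,Y_{t+1})\big).$$
Since $\bar\alpha\le1$, contraction gives $\|e_a+\bar\alpha\bar G(e_a)\|\le(1-(1-\kappa)\bar\alpha)\hat e$. By (A1), each of the next two terms has norm at most $\eta\alpha_an\hat e\le4\eta\bar\alpha\hat e$. The last has norm at most $3A^2\hat e\le96\bar\Lambda^2C_\alpha\eta\bar\alpha\hat e$. Therefore (4) yields
$$\|e_{a'}\|\le(1-(\lambda+4\eta)\bar\alpha)\hat e\le\hat e\exp(-\eta\alpha_an-\lambda\bar\alpha).$$

Finally, solve (5) for the noise. Every partial sum of $\alpha_t\xi(Y_{t+1})$ in the block has norm at most $(2+A)\max_t\|e_t\|\le3\max_t\|e_t\|$. The second inequality in (A1) and $\alpha_a\le4\alpha_{a'}$ give (6). ∎

### A.3 Proof of Lemma 8

Let $B(z)=\#\{k:b_k<z\}$. Then $\mathbb EB(\Gamma)<\infty$ and $z\le b_{B(z)+1}$. This has three consequences.

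1. If $q\theta>1$, then (A2) gives $\sum_k\min\{1,(z/b_k)^q\}\le C(B(z)+1)$. Since $b_k\le2b_{k_m}$ on $I_m$, we get $\sum_mn_m\mathbb E\min\{1,(\Gamma/b_{k_m})^q\}<\infty$.
2. If $z>b_k$, then $z\le(B(z)+1)b_k/k$, because $b_k/k$ is nonincreasing. Since $n_m\le k_m$, dominated convergence gives $n_m\mathbb E[\Gamma;\Gamma>b_{k_m}]=o(b_{k_m})$.
3. By (A2), $\mathbb E\Gamma^r<\infty$ for all $0<r<1/\theta$.

All three remain true with $\varepsilon b_k$ in place of $b_k$. Apply Lemma 11 with $b=\varepsilon b_{k_m}$ and $x=2\ln m$. Take $q=2$ if $\theta>1/2$, and $q>1/\theta$ otherwise. The exceptional probabilities are summable, so almost surely, for large $m$,
$$M_m\le C\varepsilon b_{k_m}+C\,\mathbf 1_{\{\theta\le1/2\}}\sqrt{n_mv(\varepsilon b_{k_m})\ln m}.$$

If $\nu/2<\theta\le1/2$, the third consequence gives $v(b)=O(b^{\varepsilon'})$ for every $\varepsilon'>0$. The square root is then $o(b_{k_m})$. If $\theta=\nu/2$, then $v$ is bounded, by the third consequence when $\nu<1$ and by assumption when $\nu=1$. Let $\varepsilon\downarrow0$ along a sequence. ∎

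### A.4 Proof of Lemma 9

Choose $v$ with $v^\top\Sigma v=1$. For large $m$, take the first $j_m=\lfloor\log_{16}m\rfloor$ consecutive groups of $\bar n=\lfloor n_m/j_m\rfloor$ cycles in block $m$. Note that $\bar n\to\infty$.

Let $A_j$ be the event that the sum of $v^\top X_k$ over the first $\bar n-1$ cycles of group $j$ exceeds $\sqrt{\bar n}$. Let $B_j$ be the event that $|v^\top X_k|>\sqrt{\bar n}/2$ for the last cycle of that group. For large $m$ we have $\Pr(B_j)\le1/256$. We also have $\Pr(A_j)\ge1/8$, by the central limit theorem for stationary one-dependent sequences with finite variance (Brockwell and Davis, 1991, Theorem 6.4.2).

We use an induction like the one behind the Lovász local lemma. Let $E_0$ be the whole space and $E_j=\bigcap_{i\le j}A_i\cap\bigcap_{i<j}B_i^c$. By (R1), $A_{j+1}$ is independent of $E_j$, and $B_j$ is independent of $E_{j-1}$. Hence
$$\Pr(E_{j+1})\ge\Pr(E_j)/8-\Pr(E_{j-1})/256.$$
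Starting from $\Pr(E_1)\ge1/8$, induction gives $\Pr(E_{j+1})\ge\Pr(E_j)/16$. Thus $\Pr(E_{j_m})\ge1/m$.

On $E_{j_m}$, a partial sum of $v^\top X_k$ in the block exceeds $j_m\sqrt{\bar n}/2\ge c\sqrt{n_m\ln m}$. This event does not involve the last cycle of the block, so the events for different $m$ are independent. Borel–Cantelli finishes the proof. ∎

### A.5 Proof of Lemma 10

It suffices to obtain failure probability $C\delta$ and then rescale $\delta$. The event $E=\{Z_k\le J_k\text{ for all }k\ge0\}$ satisfies
$$\Pr(E^c)\le\sum_{k\ge0}\Pr(\delta\psi(Z_k)>k+3)\le\delta\big(\mathbb E\psi(Z_0)+\mathbb E\psi(Z_1)\big).$$

**Step 1: additive noise.** Let $x=\ln((m+1)^2/\delta)$. Then $x\le C\ell_{k_m}$ by (A3), and the probabilities $e^{-x}$ sum over $m$ to at most $\delta$.

Suppose $p>2$. Apply Lemma 12 to each coordinate, sign and parity class of $(X_k)_{k\in I_m}$, with $b=J_{k_{m+1}}$. Here $x\le2g(b)$, and on $E$ the truncation has no effect. An incomplete cycle contributes at most $b$. Hence
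$$U_m\le C\big(\sqrt{n_m\ell_{k_m}}+J_{k_m}\big)\le Cn_mR_{k_m}.$$

Suppose $p\le2$. Apply Lemma 11 to $(X,Z)$ with $b=J_{k_m}$, taking $q=2$ if $p<2$ and $q=3$ if $p=2$. The function $\psi$ is regularly varying with index $p<q$. So for some $r>1$ and all $z\ge1$,
$$\sum_{k\ge1}\min\{1,(z/J_k)^q\}\le C\sum_{k\ge1}\min\Big\{1,\Big(\frac{\delta\psi(z)}{k+3}\Big)^r\Big\}\le C\delta\psi(z).$$
The exceptional probabilities therefore sum to at most $C\delta$. Since $p>1$, we also have $z/J_k\le C\psi(z)/\psi(J_k)$ for $z>J_k$, whence $k\,\mathbb E[Z;Z>J_k]\le CJ_k$. The same bound on $U_m$ follows.

**Step 2: accumulated bad blocks.** We claim that, outside an event of probability $C\delta$,
$$\sum_{j=i}^m\Delta_j\le CJ_{k_m}\qquad\text{for all }i\le m.\tag{12}$$

Consider a bad block $j$ with $\eta k_j^\nu\ge1$. Either $W_j>2\bar\Lambda n_j$, or $W_j\le2\bar\Lambda n_j$ and $V_j>\eta n_j$. In both cases
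$$Q_j\le2|W_j-\bar\Lambda n_j|+2\bar\Lambda V_j/\eta\le CM_j,$$
where $M_j$ refers to the multiplicative pair. For good blocks $Q_j=0$.

Fix an integer $\bar n\ge2$, to be chosen below, and let $m_0$ be the first index with $\eta k_{m_0}^\nu\ge\bar n$. Cut each block $j\ge m_0$ into groups of between $\bar n$ and $2\bar n$ consecutive cycles. For a group $\{a,\dots,a'\}$ in block $j$, set
$$T=\max_{a<k\le a'}\Big(\Gamma_k+\Big\|\sum_{l=a+1}^k\Phi(e_{t_j},\mathcal C_l)\Big\|\Big).$$
By the triangle inequality, $M_j$ is at most the sum of $\Gamma_a+T$ over its groups.

Given $\mathcal F=\sigma(\mathcal C_k:k<a)$, the point $e_{t_j}$ is fixed and the cycles after $a$ have their unconditional law. Use the Doob and von Bahr–Esseen inequalities in $L^\varrho$ on each parity class, together with $\max_k\Gamma_k\le(\sum_k\Gamma_k^\varrho)^{1/\varrho}$. This gives
$$\mathbb E[T\mid\mathcal F]\le C\bar n^{1/\varrho},$$
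with $C$ independent of $\bar n$.

Along successive groups, the variables $T-\mathbb E[T\mid\mathcal F]$ are martingale differences. Since $Z_k\ge1$, they are bounded in absolute value by $C\bar n\max_{a<k\le a'}Z_k$. They therefore satisfy the hypothesis of Lemma 12 with $K$ depending on $\bar n$. So do the variables $\Gamma_a-\mathbb E\Gamma$, in their own filtration, because they are independent.

Fix $m_0\le i\le m$ and put $n=n_i+\dots+n_m$. These blocks contain at most $n/\bar n$ groups. Apply Lemma 12 to both sequences, with $b=J_{k_{m+1}}$ and $x=\ln((m+1)^3/\delta)\le3g(b)\le CJ_{k_m}$. On $E$, outside an event of probability at most $2\delta(m+1)^{-3}$,
$$\sum_{j=i}^m4Q_j\le Cn\bar n^{1/\varrho-1}+C_{\bar n}\big(n^{1/\varrho}x^{1-1/\varrho}+J_{k_m}\big).$$
Choose $\bar n$ so that the first term is at most $\eta n/2$. By Young's inequality, the remainder is at most $\eta n/2+CJ_{k_m}$.

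A union bound over $(i,m)$ proves (12) for $i\ge m_0$. On $E$, the blocks before $m_0$ contribute at most $4\sum_{k<k_{m_0}}Z_k\le CJ_0$. Thus (12) holds for all $i$.

**Step 3: weights and anchors.** Sum by parts, use (12), and sum by parts again. Since $\alpha_{t_j}$ is nonincreasing and at most $\alpha_{k_j}$,
$$\sum_{j=i}^m\alpha_{t_j}\Delta_j\le C\Big(\alpha_{k_i}J_{k_i}+\sum_{j>i}\alpha_{k_j}(J_{k_j}-J_{k_{j-1}})\Big).$$
The indices with $2^lk_i<k_j\le2^{l+1}k_i$ contribute at most $\alpha_{2^lk_i}J_{2^{l+1}k_i}$ to the last sum. By (A2) and $1/p<\nu$, this is at most $C2^{-cl}\alpha_{k_i}J_{k_i}$. Summing over $l\ge0$ gives the second bound of the lemma.

Finally, $t_m\le Z_0+\sum_{j<m}(2\bar\Lambda n_j+Q_j)\le C(k_m+J_{k_m})$ by (12). ∎

### A.6 Proof of Corollary 4

In the uniform case $Z_k\le C\tau_k$, so Assumption 2.4 holds with $g(z)=c((1+z)^\beta-1)$. Put $x=\ln(3/\delta)$. Then $J_t\le C(\ln^{1/\beta}(t+3)+x^{1/\beta})$. Using $\min\{z,t\}\le t^\nu z^{1-\nu}$, we obtain
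$$\alpha_t\min\{J_t,t\}\le Cx^{(1-\nu)/\beta},\qquad \sqrt{\alpha_t\ell_t}+\alpha_tJ_t\le C\varphi_tx^{1/\beta}.$$
Insert these bounds in (2) and use $e^z-1\le ze^z$. This gives the tail bound. Since $(1-\nu)/\beta<1$, the tail decays faster than every power. ∎

### A.7 Proof of Proposition 5

Take $w_0=0$ and
$$H(w,y)=(2|w|+1)\big(1-\mathbf 1\{y=o\}/d_{\mathcal Y}(o)\big).$$
Then $h\equiv0$ and $e_t=w_t$. Let $F(w)=\operatorname{sign}(w)\ln(1+|w|)$.

If $Y_{t+1}\ne o$, then $w_{t+1}\ge w_t+\alpha_t(1+|w_t|)$. Between $w_t$ and this lower bound, $F'\ge1/((1+\alpha_0)(1+|w_t|))$. Hence
$$F(w_{t+1})-F(w_t)\ge\alpha_t/(1+\alpha_0).$$
On $\{\tau>t\}$ we therefore have $F(w_t)\ge s_t/(1+\alpha_0)$, which proves (ii).

For (i), cut the chain at its returns to $o$, so that the cycle lengths are i.i.d. With probability at least $\frac12\min\{1,n\Pr(\tau>x)\}$, some $k\in[n,2n)$ has $\tau_k>x$.

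Condition on the first such $k$. This can only lower the means of the earlier cycle lengths. By Markov's inequality, $\sigma_k\le4n\mathbb E\tau$ with conditional probability at least $1/2$. In that case $n\le\sigma_k<\sigma_k+x\le Kn$, where $K=4\mathbb E\tau+1$.

Between times $\sigma_k$ and $\sigma_k+x$, the value $F(w_t)$ increases by at least $2c\alpha_nx$. At one of these two times, $\ln(1+|w_t|)\ge c\alpha_nx$. ∎
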